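# A Direct Proof of the Correctness of Rational Deduction in Defeasible $\mathcal{ALC}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Britz, Casini, Meyer, Moodley, Sattler and Varzinczak showed that rational entailment from a finite defeasible $\mathcal{ALC}$ knowledge base without an ABox is decided by an algorithm that makes only classical subsumption tests. We give a short, self-contained proof of this theorem. A single descent lemma justifies the algorithm's conversion of defeasible axioms into classical ones, and it also bounds the heights in every ranked model from below. One classical model, ranked as in Pearl's System Z, attains the bound. The proof needs no representation theorem, no finite-model property and no inductive stacking of models. The agreement of rational entailment with rational closure follows from the same lemmas.

## 1 Introduction

Description logics (DLs) [1] describe a domain through inclusions between classes, and these inclusions admit no exceptions. If an ontology says that birds fly, that penguins are birds and that penguins do not fly, it entails that there are no penguins. The preferential approach of Kraus, Lehmann and Magidor (KLM) [12, 13] avoids this by letting some statements speak only about the most typical cases. Its best-known construction, rational closure, has been carried over to DLs by several authors [2, 6, 9, 10].

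Britz et al. [4, 5] give three descriptions of this form of reasoning in $\mathcal{ALC}$:

- *Rational entailment* is truth in a model obtained by merging all ranked models of the knowledge base on a fixed countable domain.
- *Rational closure* is defined by iterating a semantic test for exceptionality.
- *Rational deduction* is an algorithm that calls a classical reasoner.

Their main theorem [4, Theorem 5] states that rational deduction and rational entailment coincide. They prove it by comparing each with rational closure. One comparison uses a finite-model property for modular interpretations and several inductive constructions of models. The other uses the KLM postulates and a representation theorem.

Our aim is to compare the algorithm with the semantics directly. We show (*i*) that no ranked model places a concept below the level computed by the algorithm, and (*ii*) that one ranked model places every concept exactly at that level. This is the pattern of Pearl's analysis of propositional defaults [14]. The additional difficulty in a DL is that the algorithm must repeatedly turn defeasible axioms into classical ones and start again, because emptiness of a concept propagates along roles. The lemma that proves (*i*) also deals with these restarts.

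Section 2 fixes the classical background, and Section 3 defines rational entailment. Section 4 presents the algorithm, the main theorem and the correspondence with rational closure. Section 5 compares the argument with earlier ones, and Section 6 concludes. The whole proof of the main theorem is in Appendix A, and the proofs about rational closure are in Appendix B.

## 2 Logical preliminaries

Given finite sets of concept names $A$ and role names $r$, the set $\mathcal L$ of $\mathcal{ALC}$ concepts is generated by

$$C ::= \top \mid \bot \mid A \mid \neg C \mid C\sqcap C \mid C\sqcup C \mid \exists r.C \mid \forall r.C .$$

An *interpretation* $\mathcal I$ has a non-empty domain $\Delta^{\mathcal I}$. It interprets concept names as subsets of the domain and role names as binary relations on it. The Boolean constructors denote the usual set operations. An object is in $(\exists r.C)^{\mathcal I}$ if some $r$-successor of it is in $C^{\mathcal I}$, and in $(\forall r.C)^{\mathcal I}$ if all are.

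A *general concept inclusion* (GCI) $C\sqsubseteq D$ holds in $\mathcal I$ if $C^{\mathcal I}\subseteq D^{\mathcal I}$. A *TBox* is a finite set of GCIs, and $\models$ denotes classical entailment. A concept $C$ is *satisfiable* w.r.t. a TBox $\mathcal T$ if $\mathcal T\not\models C\sqsubseteq\bot$. As in [4], there is no ABox. Throughout, $\min\emptyset=\infty$ for sets of numbers.

We use two classical facts.

**(F1)** In a disjoint union of interpretations, each object belongs to the same concepts as in its own component. Hence a disjoint union of models of a TBox is a model of it. This follows by induction on concepts, since no role connects different components.

**(F2)** A concept satisfiable w.r.t. $\mathcal T$ is non-empty in some finite or countable model of $\mathcal T$. This is the downward Löwenheim–Skolem theorem, since concepts and GCIs are expressible in first-order logic.

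## 3 Defeasibility and entailment

The definitions in this section are those of [4].

### 3.1 Preferential and ranked semantics

A *defeasible concept inclusion* (DCI) is an expression $C\rightsquigarrow D$, read "typical $C$s are $D$s". Its *antecedent* is $C$. A *defeasible knowledge base* is a union $\mathcal{KB}=\mathcal T\cup\mathcal D$ of a TBox $\mathcal T$ and a finite set $\mathcal D$ of DCIs.

**Definition 1 (Preferential Interpretation).** A **preferential interpretation** $\mathcal P$ is an interpretation with a strict partial order $\prec$ on its domain such that every non-empty $C^{\mathcal P}$ has a minimal element. It is **modular** if incomparability under $\prec$ is transitive. It satisfies $C\rightsquigarrow D$, written $\mathcal P\Vdash C\rightsquigarrow D$, if all minimal elements of $C^{\mathcal P}$ lie in $D^{\mathcal P}$. GCIs are satisfied classically.

**Definition 2 (Ranked Interpretation).** A **ranked interpretation** $\mathcal R$ is an interpretation with a **height** function $h_{\mathcal R}:\Delta^{\mathcal R}\to\mathbb N$ whose image is an initial segment of $\mathbb N$. It is ordered by $x\prec y$ iff $h_{\mathcal R}(x)<h_{\mathcal R}(y)$. The height of a concept is $h_{\mathcal R}(C)=\min\{h_{\mathcal R}(x)\mid x\in C^{\mathcal R}\}$.

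Ranked interpretations are preferential and modular. The minimal instances of $C$ are those of height $h_{\mathcal R}(C)$, so

$$\mathcal R\Vdash C\rightsquigarrow D \quad\text{iff}\quad h_{\mathcal R}(C)=\infty\ \text{ or }\ h_{\mathcal R}(C)<h_{\mathcal R}(C\sqcap\neg D). \tag{1}$$

### 3.2 Rational entailment

Fix a countably infinite set $\Delta$. Let $\mathit{Mod}_\Delta(\mathcal{KB})$ be the set of ranked models of $\mathcal{KB}$ with domain $\Delta$.

**Definition 3 (Rational Entailment).** The **big ranked model** $\mathcal O$ is the disjoint union of all members of $\mathit{Mod}_\Delta(\mathcal{KB})$, with every object keeping its height. A GCI or DCI $\alpha$ is **rationally entailed**, written $\mathcal{KB}\models_{\mathsf{rat}}\alpha$, if $\mathcal O\Vdash\alpha$.

If $\mathit{Mod}_\Delta(\mathcal{KB})$ is empty, we regard $\mathcal O$ as an empty structure, which satisfies every inclusion. Lemmas 2 and 3 below show that this happens only when $\mathcal{KB}$ has no preferential model at all. In either case (1) holds for $\mathcal O$, and (F1) gives

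$$h_{\mathcal O}(C)=\min\{h_{\mathcal R}(C)\mid \mathcal R\in \mathit{Mod}_\Delta(\mathcal{KB})\}. \tag{2}$$

## 4 Rational deduction for defeasible knowledge bases

Fix a defeasible knowledge base $\mathcal{KB}=\mathcal T\cup\mathcal D$.

### 4.1 The ranking algorithm

For a finite set $\mathcal F$ of DCIs, its *materialisation* $M(\mathcal F)$ is the conjunction of the concepts $\neg C\sqcup D$ for $C\rightsquigarrow D\in\mathcal F$, with $M(\emptyset)=\top$. An object **violates** $\mathcal F$ if it is an instance of $\neg M(\mathcal F)$, that is, of $C\sqcap\neg D$ for some $C\rightsquigarrow D\in\mathcal F$. For a TBox $\mathcal S$, put

$$\mathsf{Exc}(\mathcal S,\mathcal F)=\{C\rightsquigarrow D\in\mathcal F\mid \mathcal S\models M(\mathcal F)\sqsubseteq\neg C\}.$$

The procedure $\mathsf{ComputeRanking}$ of [4] starts with $\mathcal T^*:=\mathcal T$ and $\mathcal D^*:=\mathcal D$, and repeats the following *round*.

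1. Put $\mathcal E_0=\mathcal D^*$ and $\mathcal E_{i+1}=\mathsf{Exc}(\mathcal T^*,\mathcal E_i)$. Let $m$ be least with $\mathcal E_{m+1}=\mathcal E_m$.
2. If $\mathcal E_m=\emptyset$, stop.
3. Otherwise **promote** $\mathcal E_m$: remove each $C\rightsquigarrow D\in\mathcal E_m$ from $\mathcal D^*$ and add $C\sqsubseteq D$ to $\mathcal T^*$.

Every promotion shrinks $\mathcal D^*$, so the procedure stops. From now on $\mathcal T^*$, $\mathcal D^*$, $\mathcal E_i$ and $m$ have their values from the last round, and $\mathcal D_\infty=\mathcal D\setminus\mathcal D^*$ is the set of all promoted DCIs. Thus

$$\mathcal D^*=\mathcal E_0\supsetneq\dots\supsetneq\mathcal E_m=\mathcal E_{m+1}=\dots=\emptyset .$$

Write $M_i=M(\mathcal E_i)$. Then $\models M_i\sqsubseteq M_{i+1}$ for all $i$, and $M_i=\top$ for $i\ge m$.

**Definition 4 (Level and Rational Deduction).** The **level** of a concept $C$ is

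$$\rho(C)=\min\{i\in\mathbb N\mid M_i\sqcap C\text{ is satisfiable w.r.t. }\mathcal T^*\}\ \in\{0,\dots,m,\infty\}.$$

A DCI is **rationally deducible**, written $\mathcal{KB}\vdash_{\mathsf{rat}}C\rightsquigarrow D$, if

- $\rho(C)<m$ and $\mathcal T^*\models M_{\rho(C)}\sqcap C\sqsubseteq D$, or
- $\rho(C)\ge m$ and $\mathcal T^*\models C\sqsubseteq D$.

This is exactly the deduction relation of [4], whose sequence $\mathcal E_0,\dots,\mathcal E_n$ has $n=m-1$. The level differs from the auxiliary function $\mathsf{rk}$ of that paper only in keeping the values $m$ and $\infty$ apart.

Since the $M_i$ increase,

$$\rho(C)>i\quad\text{iff}\quad\mathcal T^*\models M_i\sqsubseteq\neg C. \tag{3}$$

So $\mathcal E_{i+1}$ consists of the members of $\mathcal E_i$ whose antecedent has level above $i$. By induction,

$$\mathcal E_i=\{C\rightsquigarrow D\in\mathcal D^*\mid\rho(C)\ge i\}. \tag{4}$$

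**Example 1.** Let $\mathcal T=\{\mathsf{Penguin}\sqsubseteq\mathsf{Bird}\}$, and let $\mathcal D$ consist of

$$\begin{array}{ll}
\delta_1:\ \mathsf{Bird}\rightsquigarrow\mathsf{Flies}, & \delta_2:\ \mathsf{Penguin}\rightsquigarrow\neg\mathsf{Flies},\\
\delta_3:\ \mathsf{Dodo}\rightsquigarrow\bot, & \delta_4:\ \mathsf{DodoKeeper}\rightsquigarrow\exists\mathsf{feeds}.\mathsf{Dodo}.
\end{array}$$

The first round promotes $\delta_3$. Only then does $\exists\mathsf{feeds}.\mathsf{Dodo}$ become classically unsatisfiable, and the second round promotes $\delta_4$. The last round gives $\mathcal E_0=\{\delta_1,\delta_2\}$, $\mathcal E_1=\{\delta_2\}$ and $m=2$. The concepts $\mathsf{Bird}$, $\mathsf{Penguin}$, $\mathsf{Penguin}\sqcap\mathsf{Flies}$ and $\mathsf{DodoKeeper}$ have levels $0$, $1$, $2$ and $\infty$. ∎

### 4.2 Soundness and completeness

The first lemma says what one application of $\mathsf{Exc}$ means in a model.

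**Lemma 1 (Descent).** *Let $\mathcal F'=\mathsf{Exc}(\mathcal S,\mathcal F)$. In a preferential model of $\mathcal S\cup\mathcal F'$, if $x$ violates $\mathcal F'$, then some $y\prec x$ violates $\mathcal F$.*

We use it twice. At a fixed point $\mathcal F'=\mathcal F$, there is no minimal violator and hence no violator, which justifies promotion. Along the sequence $\mathcal E_0,\mathcal E_1,\dots$, each step pushes the violators one layer higher.

**Lemma 2 (Lower Bound).**

*(a) Every preferential model of $\mathcal T\cup\mathcal D_\infty$ satisfies $\mathcal T^*$.*

*(b) If $\mathcal R$ is a ranked model of $\mathcal{KB}$, then $h_{\mathcal R}(C)\ge\rho(C)$ for all $C\in\mathcal L$.*

To attain the bound, we take a sufficiently rich classical model of $\mathcal T^*$ and give each object the index of the first $M_i$ containing it. In Example 1, flying penguins get height $2$, non-flying birds get height $1$, and all other objects get height $0$.

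**Lemma 3 (Attainment).** *If $\mathcal T^*$ has a classical model, then some $\mathcal R\in\mathit{Mod}_\Delta(\mathcal{KB})$ has $h_{\mathcal R}(C)=\rho(C)$ for all $C\in\mathcal L$.*

Together these give the main theorem.

**Theorem 1 (Soundness and Completeness).** *For every defeasible knowledge base $\mathcal{KB}$ and all $C,D\in\mathcal L$, we have $h_{\mathcal O}(C)=\rho(C)$, and*

$$\mathcal{KB}\vdash_{\mathsf{rat}}C\rightsquigarrow D\quad\text{iff}\quad\mathcal{KB}\models_{\mathsf{rat}}C\rightsquigarrow D .$$

*Moreover, $\mathcal{KB}\models_{\mathsf{rat}}C\sqsubseteq D$ iff $\mathcal T^*\models C\sqsubseteq D$.*

**Corollary 1.** *Rational entailment from defeasible $\mathcal{ALC}$ knowledge bases is ExpTime-complete.*

### 4.3 Correspondence with rational closure

Rational closure plays no part in the proof of Theorem 1. Its characterisation [4, Theorem 4] can now be obtained from the same lemmas.

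A concept $C$ is **exceptional** in a knowledge base if every modular model of that knowledge base satisfies $\top\rightsquigarrow\neg C$. Put $\mathcal D^0=\mathcal D$, and let $\mathcal D^{k+1}$ consist of the DCIs in $\mathcal D^k$ whose antecedent is exceptional in $\mathcal T\cup\mathcal D^k$. Define

$$\mathsf{rank}(C)=\min\{k\mid C\text{ is not exceptional in }\mathcal T\cup\mathcal D^k\}.$$

**Definition 5 (Rational Closure).** The **rational closure** of $\mathcal{KB}$ consists of

- the DCIs $C\rightsquigarrow D$ with $\mathsf{rank}(C\sqcap D)<\mathsf{rank}(C\sqcap\neg D)$ or $\mathsf{rank}(C)=\infty$, and
- the GCIs $C\sqsubseteq D$ with $\mathsf{rank}(C\sqcap\neg D)=\infty$.

**Lemma 4 (Exceptionality).** *For every $k\in\mathbb N$, a concept $C$ is exceptional in $\mathcal T\cup\mathcal D_\infty\cup\mathcal E_k$ iff $\rho(C)>k$.*

**Theorem 2.** *For every defeasible knowledge base $\mathcal{KB}$, we have $\mathsf{rank}=\rho$. A GCI or DCI $\alpha$ is in the rational closure of $\mathcal{KB}$ iff $\mathcal{KB}\models_{\mathsf{rat}}\alpha$.*

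## 5 Related work

The equivalences in Theorems 1 and 2, and Corollary 1, are due to Britz et al. [4, 5]. Their algorithm amends that of Casini and Straccia [6], and their semantics draws on Booth and Paris [3]. The comparison below refers to the proofs in [4].

| Task | In [4] | Here |
|---|---|---|
| Restricting to ranked models on $\Delta$ | Filtration of modular models and a finite-model theorem | Classical Löwenheim–Skolem, applied before any order is introduced |
| Placing concepts at the right height | Stacking of models, by induction on the rank | One explicit height function for all concepts |
| Handling infinite rank | Rotation of layers, a second stacking construction, and infinite descent with a case analysis | Lemma 1 at a fixed point |
| Connecting the algorithm to the semantics | Verification of the KLM postulates, a representation theorem, and passage through rational closure | The identity $h_{\mathcal O}=\rho$ |

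Lemma 2(a) keeps the idea of their infinite-descent argument. Stating the descent for violators removes the case analysis and lets the same lemma give the lower bound.

Avoiding the representation theorem has a further benefit. As printed in [4, Theorem 2], it says that every relation on concepts satisfying the rational KLM postulates is induced by a modular interpretation. With the classical premises of the postulates read as validities, this needs an additional hypothesis. Fix $x\in(\neg A\sqcap\exists r.A)^{\mathcal I}$, and relate $C$ to $D$ when $x\in(\neg C\sqcup D)^{\mathcal I}$. This relation is material implication at a point, so it satisfies all the postulates. It contains $(A,\bot)$ but not $(\exists r.A,\bot)$, so an interpretation inducing it would make $A$ empty and $\exists r.A$ non-empty. Our proof shows that the main theorem is unaffected.

The closest source of the method is Pearl's System Z [14], developed further with Goldszmidt [11]. There a propositional world is ranked by the highest-ranked default it falsifies, and this ranking is shown to be the least admissible one. The height function in Lemma 3 is Pearl's ranking, applied to the objects of a classical model of $\mathcal T^*$. Lemma 2(b) is the counterpart of his minimality result.

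Giordano, Gliozzi, Olivetti and Pozzato [9, 10] characterise rational closure by minimal canonical models. The use of one model that realises every consistent concept appears in their work. So does the observation that an object falsifying an inclusion lies above the typical instances of its antecedent [9, Proposition 6]. In [9] they also dispense with the finite-model property. They first establish that minimal canonical models exist and then analyse their heights. They decide exceptionality by a different procedure, which encodes the preference order as a new role and needs a separate comparison of preferential and modular entailment. Lemma 3 writes the model down from the output of the materialisation algorithm, so none of these steps is needed.

Bonatti [2] identifies closure of models under disjoint union as the property on which rational closure in DLs depends; it appears here as (F1). Casini, Straccia and Meyer [8] quote the $\mathcal{ALC}$ results and adapt the algorithm to nominal-safe $\mathcal{ELO}_\bot$. More recently, Casini and Straccia [7] use ranked unions and the big ranked model for *DL-Lite*.

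## 6 Concluding remarks

For finite defeasible $\mathcal{ALC}$ knowledge bases without an ABox, we have given:

1. a proof that rational deduction coincides with rational entailment, based on one descent lemma and one explicit model;
2. a derivation, from the same two ingredients, of the agreement of both with rational closure.

The proofs of Theorems 1 and 2 use only the Boolean constructors, the countability of $\mathcal L$, (F1) and (F2). They therefore apply unchanged when inverse roles and qualified number restrictions are added, although the finite-model property then fails. They do not cover ABoxes or nominals, for which the disjoint-union step is not available in this form.

## A Proofs of results in Section 4.2

**Proof of Lemma 1 (Descent).** The object $x$ is an instance of $C\sqcap\neg D$ for some $C\rightsquigarrow D\in\mathcal F'$. The model satisfies this DCI, so $x$ is not a minimal instance of $C$. Choose an instance $y\prec x$ of $C$. Since $\mathcal S\models M(\mathcal F)\sqsubseteq\neg C$, the object $y$ violates $\mathcal F$. ∎

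**Proof of Lemma 2 (Lower Bound).**

(a) Let $\mathcal P$ be a preferential model of $\mathcal T\cup\mathcal D_\infty$. It satisfies the initial TBox $\mathcal T$. Suppose it satisfies the TBox $\mathcal S$ at the start of a round that promotes $\mathcal F$. Then $\mathcal F=\mathsf{Exc}(\mathcal S,\mathcal F)$ and $\mathcal F\subseteq\mathcal D_\infty$. By Lemma 1, the set $(\neg M(\mathcal F))^{\mathcal P}$ has no minimal element, so by Definition 1 it is empty. This says that $\mathcal P$ satisfies the GCIs added in that round. By induction on the rounds, $\mathcal P\Vdash\mathcal T^*$.

(b) Let $\mathcal R$ be a ranked model of $\mathcal{KB}$. It satisfies every $\mathcal E_i$ and, by (a), also $\mathcal T^*$. An object of height $0$ is minimal in every concept containing it, so it does not violate $\mathcal E_0$. By Lemma 1, every violator of $\mathcal E_{i+1}$ lies strictly above a violator of $\mathcal E_i$. By induction, every violator of $\mathcal E_i$ has height greater than $i$.

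An instance of $C$ of height $i$ therefore belongs to $M_i\sqcap C$ in a model of $\mathcal T^*$, which gives $\rho(C)\le i$. ∎

**Proof of Lemma 3 (Attainment).** For each concept satisfiable w.r.t. $\mathcal T^*$, use (F2) to choose an at most countable model of $\mathcal T^*$ in which it is non-empty. Let $\mathcal I$ be the disjoint union of these models. There are countably infinitely many such concepts, among them $\top,\ \top\sqcap\top,\dots$, so we may identify the domain of $\mathcal I$ with $\Delta$. By (F1), $\mathcal I$ is a model of $\mathcal T^*$, and a concept is non-empty in $\mathcal I$ iff it is satisfiable w.r.t. $\mathcal T^*$.

Define

$$h(x)=\min\{i\mid x\in M_i^{\mathcal I}\}.$$

Then $h\le m$, because $M_m=\top$. For every concept $C$,

$$\min\{h(x)\mid x\in C^{\mathcal I}\}=\min\{i\mid (M_i\sqcap C)^{\mathcal I}\ne\emptyset\}=\rho(C). \tag{5}$$

For each $i<m$ there is a DCI in $\mathcal E_i\setminus\mathcal E_{i+1}$. Its antecedent has level $i$ by (4), so $h$ takes the value $i$ by (5). The image of $h$ is thus an initial segment of $\mathbb N$. So $\mathcal R=(\mathcal I,h)$ is a ranked interpretation, and $h_{\mathcal R}(C)=\rho(C)$ for all $C$.

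It remains to check that $\mathcal R\Vdash\mathcal{KB}$. The TBox $\mathcal T^*$ contains $\mathcal T$ and the classical version of every DCI in $\mathcal D_\infty$, so $\mathcal R\Vdash\mathcal T\cup\mathcal D_\infty$. Let $C\rightsquigarrow D\in\mathcal D^*$, and let $x$ be a minimal instance of $C$. By (5), its height is $i=\rho(C)$, so $x\in M_i^{\mathcal I}$. By (4), $C\rightsquigarrow D\in\mathcal E_i$. Hence $x\in D^{\mathcal I}$. ∎

**Proof of Theorem 1 (Soundness and Completeness).** By (2) and Lemma 2(b), $h_{\mathcal O}(C)\ge\rho(C)$. The reverse inequality is trivial if $\rho(C)=\infty$. Otherwise $\mathcal T^*$ has a model, and it follows from (2) and Lemma 3. So $h_{\mathcal O}(C)=\rho(C)$ for all $C$, and (1) becomes

$$\mathcal{KB}\models_{\mathsf{rat}}C\rightsquigarrow D\quad\text{iff}\quad\rho(C)=\infty\ \text{ or }\ \rho(C)<\rho(C\sqcap\neg D).$$

If $\rho(C)=\infty$, then $\mathcal T^*\models C\sqsubseteq\bot$, so the DCI is both entailed and deducible. If $\rho(C)=i\le m$, then by (3) the right-hand side says that $\mathcal T^*\models M_i\sqcap C\sqsubseteq D$. This is the test in Definition 4, including when $i=m$, since $M_m=\top$.

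Finally, $\mathcal O\Vdash C\sqsubseteq D$ iff $\rho(C\sqcap\neg D)=\infty$, which holds iff $\mathcal T^*\models C\sqsubseteq D$. ∎

**Proof of Corollary 1.** Classical $\mathcal{ALC}$ subsumption w.r.t. a TBox is ExpTime-complete [1, Chapter 3]. The algorithm has at most $|\mathcal D|+1$ rounds. Each calls $\mathsf{Exc}$ at most $|\mathcal D|+1$ times, and each call makes at most $|\mathcal D|$ subsumption tests. A query needs at most $|\mathcal D|+1$ further tests. All tests have polynomial size, so Theorem 1 gives the upper bound. For $\mathcal D=\emptyset$, Theorem 1 identifies the problem with classical subsumption, which gives hardness. ∎

## B Proofs of results in Section 4.3

**Proof of Lemma 4 (Exceptionality).** Suppose $C$ is not exceptional in $\mathcal T\cup\mathcal D_\infty\cup\mathcal E_k$. Then some modular model of this knowledge base has an instance $x$ of $C$ that is minimal in the whole domain. Such an object does not violate $\mathcal E_k$, so it is an instance of $M_k\sqcap C$. The model satisfies $\mathcal T^*$ by Lemma 2(a). Hence $\rho(C)\le k$.

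Conversely, suppose $\rho(C)\le k$. Then $\mathcal T^*$ has a model. Take $\mathcal R$ from Lemma 3 and merge its layers $0,\dots,k$ by setting

$$h'(x)=\max\{h_{\mathcal R}(x)-k,\ 0\}.$$

The result is a ranked interpretation with an instance of $C$ at height $0$. It still satisfies $\mathcal T^*$, and therefore $\mathcal T\cup\mathcal D_\infty$. By (4) and Lemma 3, all instances of the antecedent of a DCI in $\mathcal E_k$ have height at least $k$ in $\mathcal R$. Their relative order is unchanged, so that DCI still holds. Hence $C$ is not exceptional in $\mathcal T\cup\mathcal D_\infty\cup\mathcal E_k$. ∎

**Proof of Theorem 2.** Suppose $C\rightsquigarrow D$ belongs to a set $\mathcal F$ promoted in a round that starts with the TBox $\mathcal S$. Then $\mathcal S\models M(\mathcal F)\sqsubseteq\neg C$, while $\mathcal S\subseteq\mathcal T^*$ and $\mathcal T^*\models\top\sqsubseteq M(\mathcal F)$. So $\rho(C)=\infty$. Together with (4), this gives

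$$\mathcal D_\infty\cup\mathcal E_k=\{C\rightsquigarrow D\in\mathcal D\mid\rho(C)\ge k\}.$$

For $k=0$ this set is $\mathcal D^0$. If it equals $\mathcal D^k$, then by Lemma 4 the set $\mathcal D^{k+1}$ consists of its members with $\rho(C)>k$. By induction, $\mathcal D^k=\mathcal D_\infty\cup\mathcal E_k$ for every $k$. Lemma 4 and Theorem 1 now give $\mathsf{rank}(C)=\rho(C)=h_{\mathcal O}(C)$ for every $C$.

We have $h_{\mathcal O}(C)=\min\{h_{\mathcal O}(C\sqcap D),\,h_{\mathcal O}(C\sqcap\neg D)\}$. The condition on DCIs in Definition 5 is therefore the right-hand side of (1) for $\mathcal O$. The condition on GCIs says that $(C\sqcap\neg D)^{\mathcal O}=\emptyset$. In both cases, membership in the rational closure is truth in $\mathcal O$. ∎
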